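# State-wise Safety in Reinforcement Learning: A Scalar Multiplier Is Optimal without Memory, and One Bit Gains Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-wise safe reinforcement learning (RL) requires the expected future cost to stay below a tolerance at every state. Multiplier networks give each state its own Lagrange multiplier in order to improve on a uniform penalty. However, their training oscillates, and their guarantees assume convexity in the policy. We determine what such methods can achieve without that assumption. Normalize returns to $[0,1]$ and allow the tolerance to be exceeded by a factor $K\ge2$. A fixed scalar multiplier then loses at most $1/(K-1)$ in return. We prove that this is the exact approximation threshold for memoryless policies: guaranteeing any smaller loss is NP-hard, both with a constant discount factor and with deterministic dynamics. We then show that one bit of memory removes this barrier. Our hysteresis multiplier method records only whether the previous multiplier was below that of the current state, and it loses $\exp(-\Omega(K\log K))$ against every history-dependent safe policy. Its multipliers increase monotonically during training, and it stops after a number of iterations polynomial in the number of states, $K$ and the effective horizon. A matching lower bound shows that the exponent $K\log K$ is optimal for one-bit policies.

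## I. Introduction

Safe RL is commonly modeled by a constrained Markov decision process, which bounds the expected cumulative cost from an initial distribution [1]. A policy can satisfy this bound and still be very unsafe at particular states. State-wise formulations therefore impose $F^\pi(x)\le d$ at every state $x$, where $F^\pi$ is the cost value function and $d$ is a tolerance.

The Lagrangian approach to these constraints learns one multiplier per state. Feasible actor-critic represents the multipliers by a network [2]. Its training oscillates, a difficulty already familiar for scalar multipliers [4]. Zhang et al. [3] argue that a uniform penalty cannot suit safe and hazardous regions at once, and they identify the stable training of state-wise multipliers as an open problem. Their augmented Lagrangian multiplier network (ALaM) performs well in experiments, which use a positive tolerance. Its convergence proof assumes that the return is concave and the cost value is convex in the policy. These properties fail in general, even for small MDPs. Two questions remain. How much can state-wise multipliers improve on a scalar one? Can they be trained stably, with guarantees, in an arbitrary MDP?

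Earlier work gives partial answers. Lee et al. [5] exhibit oscillations caused by state-wise constraints and suppress them by tightening the constraints recursively. Optimizing over deterministic policies is NP-hard already under ordinary constraints [6]. The closest result is due to Gan and Mandal [7], whose model allows signed costs and state-dependent tolerances. For each discount factor, they show that there exist $\epsilon,\delta>0$ for which finding a stationary policy with loss $\epsilon$ and additive violation $\delta$ is NP-hard. This leaves open which guarantees are achievable.

With enough memory, the problem is tractable to arbitrary accuracy [7], [8]. For example, the policies in [7] store a numerical promise of future reward and cost. Other methods store the multiplier itself [9]–[11]. These results do not say how little memory suffices.

We answer both questions for finite MDPs with one cost signal and $d>0$. Our contributions are as follows.

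- **We find the exact threshold for memoryless policies.** If the cost value may reach $Kd$, the smallest loss that can be guaranteed in polynomial time is $\min\{1,1/(K-1)\}$, unless $\mathrm P=\mathrm{NP}$. A fixed scalar multiplier attains it. In the worst case, therefore, no efficient multiplier network with a memoryless actor improves on a uniform penalty.

- **We give a stable state-wise multiplier method that uses one bit of memory.** For loss $\varepsilon$ at every state, it needs $K=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, whereas memoryless policies need $K=1+1/\varepsilon$. The multiplier at each state never decreases during training. Neither convexity nor a Slater condition is assumed.

- **We prove that this rate is optimal.** No one-bit policy, however it is computed, gives the same guarantee with $K$ of smaller order.

## II. Preliminaries

### A. Reinforcement learning with state-wise constraints

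Consider a finite MDP with states $\mathcal X$, actions $\mathcal A$, transition kernel $P$, reward $r(x,a)\in[0,1]$, cost $c(x,a)\ge0$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. Define

$$V^\pi(x)=(1-\gamma)\,\mathbb E^\pi_x\sum_{t\ge0}\gamma^t r(x_t,a_t),\qquad F^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^t c(x_t,a_t),$$

and $J(\pi)=\mathbb E_{x\sim\mu}V^\pi(x)$. A policy is *memoryless* if it draws actions from a fixed kernel $\pi(a\mid x)$. The state-wise problem is

$$\mathrm{OPT}=\max_{\pi\text{ memoryless}}J(\pi)\quad\text{s.t.}\quad F^\pi(x)\le d,\ \ \forall x\in\mathcal X.\tag{1}$$

This is the problem of [2], [3] with tolerance $d>0$ and $\mu$ of full support. Rescaling the costs changes $d$ to any other positive value.

**Assumption 1.** Problem (1) is feasible.

We also use a stronger benchmark. A history-dependent policy started at $x$ is *feasible* if its conditional expected discounted future cost is at most $d$ after every history of positive probability. Let $V^\star(x)$ be the supremum of $V^\pi(x)$ over these policies. Then $\mathbb E_\mu V^\star\ge\mathrm{OPT}$.

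### B. Memory and safety factor

A *one-bit policy* has an initial bit $m_0(x)\in\{0,1\}$, an action kernel $\pi(a\mid x,m)$ and an update kernel $\nu(m'\mid x,m,a,x')$. Its values are functions of $(x,m)$, and we write $V^\pi(x)=V^\pi(x,m_0(x))$.

**Definition 1 (Safety factor).** A memoryless or one-bit policy is *$K$-safe* if its cost value is at most $Kd$ at every state, for either value of the bit if there is one.

The following observation lets us remove the discount in both lower bounds.

**Lemma 1.** Let $\pi$ be $K$-safe, and suppose that every action in a set of states $\mathcal S$ costs at least $2(1-\gamma)Kd$. From any start, the expected undiscounted cost incurred before leaving $\mathcal S$ is at most $2Kd$.

*Proof.* Let $c^\pi$ and $P^\pi$ describe the induced Markov chain, including the bit if present. On $\mathcal S$,
$$F^\pi=c^\pi+\gamma P^\pi F^\pi\ge c^\pi-(1-\gamma)Kd+P^\pi F^\pi\ge \tfrac12c^\pi+P^\pi F^\pi.$$
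Iterate this inequality up to the exit time and use $0\le F^\pi\le Kd$. ∎

### C. Scalar multiplier

Our baseline is the standard scalarization argument of bicriteria optimization (cf. [12]). For $K>1$, put

$$\Delta(K)=\min\Big\{1,\frac1{K-1}\Big\}.$$

**Lemma 2.** Let $\lambda=1/((K-1)d)$, and let $\pi$ be a deterministic memoryless policy that is optimal at all states for the reward $(1-\gamma)r-\lambda c$. Then $\pi$ is $K$-safe and $V^\pi\ge V^\star-\Delta(K)$.

*Proof.* Comparison with any feasible policy gives $V^\pi-\lambda F^\pi\ge V^\star-\lambda d$. Since $F^\pi\ge0$ and returns lie in $[0,1]$, the loss is at most $\min\{1,\lambda d\}$, and $F^\pi\le d+1/\lambda=Kd$. ∎

## III. The limit of memoryless multiplier methods

In this section, we show that Lemma 2 cannot be improved. In our instances, the agent must climb a long ladder to collect a reward and then descend to stay safe. A memoryless policy can do both only if it keeps the two routes apart, and deciding whether this is possible is NP-hard.

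### A. Switches

A *switch* is a part of an MDP with two entrance states $u,v$ and two exits, *up* and *down*. Consider a memoryless policy that leaves it almost surely from every state. Let $p$ be the probability of exiting up from $u$, and $q$ the probability of exiting down from $v$.

**Definition 2.** A switch is *$D$-open* if some deterministic memoryless policy has $p=q=1$ and exits within $D$ steps from every state. It is *$\xi$-blocked* if $p+q\le2-\xi$ for every memoryless policy that leaves it almost surely from every state.

A single state $u=v$ with the two actions up and down is $1$-blocked.

We use two known results.

- Feige [13] proved that there is $\xi_0>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\xi_0$ of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses.
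- Fortune, Hopcroft and Wyllie [14] proved that it is NP-hard to decide whether a digraph with distinct vertices $s_1,t_1,s_2,t_2$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. The idea of using copies of this problem as crossings is due to Guruswami et al. [15].

**Lemma 3.** It is NP-hard to distinguish $D$-open from $\xi$-blocked switches with two actions, in each of the following settings:

(a) $D=4$ and $\xi=\xi_0/3$;

(b) transitions are deterministic, $D$ is the number of states, and $\xi=1$.

In every switch constructed, some deterministic memoryless policy exits down within $D$ steps from every state.

*Proof.* (a) Given a formula, let $u$ lead to a uniformly random variable and $v$ to a uniformly random clause. A variable state chooses one of its two literals. A clause state chooses one of its three literals, using one auxiliary state to keep the choices binary. A literal state chooses up or down. Choosing down at all literals gives the last assertion.

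Given a satisfying assignment, send each variable to its false literal and each clause to a true literal. Let false literals exit up and true literals exit down. The switch is $4$-open.

Now suppose that every assignment violates at least a fraction $\xi_0$ of the clauses, and fix a memoryless policy. For each variable $z$, declare false the literal with the smaller probability of exiting down, breaking ties arbitrarily. Call this probability $e_z$. The average $\bar e$ of the $e_z$ satisfies $\bar e\le1-p$. From a clause $C$, the probability of exiting up is at least
$$\mathbf 1\{C\text{ is violated}\}-\sum_{z\in C}e_z.$$
All variables occur equally often, so averaging over clauses gives $1-q\ge\xi_0-3\bar e\ge\xi_0-3(1-p)$. Hence $2-p-q\ge\xi_0/3$.

(b) Delete the arcs leaving $t_1$ and $t_2$. We may assume that each $s_i$ still reaches $t_i$, since otherwise the instance is trivially negative. Delete the vertices that reach neither terminal. Reduce out-degrees to at most two by inserting binary trees. These operations preserve the answer. Take vertices as states and arcs as actions, with $u=s_1$ and $v=s_2$. Give $t_1$ both exits and $t_2$ only the down exit. Shortest paths to the down exit give the last assertion.

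If disjoint paths exist, follow them, exiting up at $t_1$ and down at $t_2$. From any other vertex, follow a shortest path to their union. No vertex is repeated, so the switch is $D$-open.

Conversely, suppose that $p+q>1$ for a policy that exits almost surely. Let $h(x)$ be its probability of exiting up from $x$, and choose $\zeta$ with $h(s_2)<\zeta<h(s_1)$. The process $h(x_t)$ is a bounded martingale, with values $1$ and $0$ at the two exits. By optional stopping, the walk from $s_1$ has positive probability of exiting up while staying in $\{h>\zeta\}$. Likewise, the walk from $s_2$ has positive probability of exiting down while staying in $\{h<\zeta\}$. These two walks are disjoint. The first ends at $t_1$, so the second ends at $t_2$. ∎

### B. Ladders

A *ladder* consists of $n$ copies of a switch, with entrances $u_k,v_k$. The up exit of copy $k$ leads to $u_{k+1}$, and its down exit leads to $v_{k-1}$. Here $u_{n+1}$ is the *top* and $v_0$ is the *bottom*, and we stop the walk at either. Let $P_\uparrow$ be the probability of reaching the top from $u_1$. Let $P_\downarrow$ be the probability of reaching the bottom from $v_n$.

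The next lemma is an analogue of the quadratic commute time of a path [16].

**Lemma 4.** Suppose that the switch is $\xi$-blocked and that a memoryless policy leaves the ladder almost surely from every state. The exit time $\tau$ from $u_1$ satisfies

$$\mathbb E\tau\ge\tfrac12\,\xi\,P_\uparrow P_\downarrow\,n^2.\tag{2}$$

For single-state switches, (2) holds with $\xi=1$ even if the walk may also be killed with state-dependent probabilities.

*Proof.* Assume $P_\uparrow P_\downarrow>0$. Let $p_k,q_k$ be the values of $p,q$ in copy $k$. Let $\alpha_k$ and $\beta_k$ be the probabilities of reaching the top from $u_k$ and $v_k$, so that $\alpha_{n+1}=1$ and $\beta_0=0$. With $g_k=\alpha_{k+1}-\beta_{k-1}$, we have
$$\alpha_k=\beta_{k-1}+p_kg_k,\qquad \beta_k=\beta_{k-1}+(1-q_k)g_k.$$
The first identity gives $\alpha_{k+1}-\alpha_k=(1-p_k)g_k$. Summing over $k$,

$$\sum_{k=1}^n(2-p_k-q_k)g_k=1-\alpha_1+\beta_n\le2.\tag{3}$$

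Let $w_k$ be the probability of going from $u_k$ to the top without taking the down exit of copy $k$. Then $\alpha_k=w_k+(1-w_k)\beta_{k-1}$, and hence $w_k(1-\beta_{k-1})=p_kg_k$. Every descent from $v_n$ to the bottom passes through $v_{k-1}$, so $1-\beta_{k-1}\ge P_\downarrow$.

Let $N_k$ be the expected number of entries into copy $k$ from below, for the walk started at $u_1$. The start counts as an entry into copy $1$. Decomposing at the last entry gives $P_\uparrow=N_kw_k$. Therefore $w_k>0$, $g_k>0$ and $N_k\ge P_\uparrow P_\downarrow/g_k$. By (3), $\sum_kg_k\le2/\xi$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\tau\ge\sum_kN_k\ge \frac{P_\uparrow P_\downarrow n^2}{\sum_kg_k}\ge\tfrac12\xi P_\uparrow P_\downarrow n^2.$$

For the last assertion, condition the walk on not being killed. This is possible from every state because $P_\uparrow>0$, and it yields another nearest-neighbor Markov chain. If $s$ is the survival probability from $u_1$, the new crossing probabilities are $P_\uparrow/s$ and at least $P_\downarrow$. The original expected time is at least $s$ times the conditioned one, so (2) follows. ∎

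### C. Approximation threshold

**Theorem 1.** Fix rational $K>1$ and $\eta>0$. Among feasible instances of (1), it is NP-hard to distinguish the following cases.

- **Yes:** some deterministic memoryless $1$-safe policy has $J\ge\Delta(K)-\eta$.
- **No:** every memoryless $K$-safe policy, randomized or not, has $J\le\eta$.

This holds with two actions, uniform $\mu$, and rewards and costs in $\{0,1\}$ that depend only on the state. In addition, one may require either of the following:

(a) $\gamma$ is a constant depending only on $K$ and $\eta$;

(b) transitions are deterministic, and $1/(1-\gamma)$ is polynomial in $|\mathcal X|$.

*Proof.* The case $K<2$ follows from $K=2$. We therefore assume $K\ge2$, and also $\eta<\Delta(K)$.

*Parameters.* Choose a rational $b$ with $\Delta(K)-\eta/2<b<\Delta(K)$. Since $1+1/b>K$, there is $\theta\le\eta/6$, the reciprocal of an integer, such that

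$$\frac{1-\theta}{1+\theta}\Big(1+\frac{1-3\theta}{b+3\theta}\Big)>K.\tag{4}$$

Given a switch from Lemma 3, set
$$n=\Big\lceil\frac{16KD}{\xi\theta^3}\Big\rceil,\qquad W=\frac{2nD}{\theta},\qquad d=W+2nD=(1+\theta)W,\qquad \frac1{1-\gamma}=\Big\lceil\frac{2Kd}{\theta}\Big\rceil.$$
Let $T$ be the largest integer with $\gamma^T\ge1-b$. Then $\gamma^d\ge1-\theta$ and $1-\gamma^T\ge b-\theta$.

*Construction.* The MDP has the following parts. Unspecified rewards and costs are zero.

1. A ladder of $n$ switches, all of whose states cost $1$. Its bottom is an absorbing state of cost zero.
2. A corridor from the top to $v_n$, consisting of $W$ states of cost $1$ followed by $T$ states of reward $1$.
3. A second corridor of $W$ states of cost $1$, which starts at a state $y$ and leads to $v_n$.
4. Start states leading to $u_1$. There are $1/\theta$ times as many of these as of all other states.

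The construction has polynomial size and satisfies (a) or (b), according to the switch used. Always exiting down is $1$-safe, so Assumption 1 holds.

*Open switches.* Use the routing of Definition 2 in every copy. Every trajectory climbs at most once, traverses at most one corridor and descends at most once. Its total cost is at most $2nD+W=d$. From a start state, rewards begin by time $1+nD+W\le d$. Start states have mass at least $1-\theta$, so
$$J\ge(1-\theta)\gamma^d(1-\gamma^T)\ge b-3\theta\ge\Delta(K)-\eta.$$

*Blocked switches.* Let $\pi$ be memoryless and $K$-safe. By Lemma 1, the exit time from any ladder state satisfies $\mathbb E\tau\le2Kd$. Hence $\mathbb E[1-\gamma^\tau]\le\theta$.

We claim that $P_\downarrow>\theta$. Otherwise, $f=F^\pi(v_n)$ satisfies
$$f\ge(1-2\theta)\gamma^W\big(W+(1-b)f\big)\ge(1-3\theta)\big(W+(1-b)f\big),$$
so $f\ge(1-3\theta)W/(b+3\theta)$. By (4),
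$$F^\pi(y)\ge\gamma^W(W+f)>K(1+\theta)W=Kd,$$
a contradiction.

Lemma 4 and $d\le4nD/\theta$ now give
$$P_\uparrow\le\frac{4Kd}{\xi\theta n^2}\le\frac{16KD}{\xi\theta^2n}\le\theta.$$
From a start state, reward is earned only after reaching the top. The other states have mass at most $\theta$. Thus $J(\pi)\le2\theta\le\eta$. ∎

**Corollary 1.** Fix $K>1$ and $\varepsilon<\Delta(K)$.

1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a memoryless $K$-safe policy with $J\ge\mathrm{OPT}-\varepsilon$ on every feasible instance.
2. Unconditionally, there is a feasible instance on which every memoryless $K$-safe policy has $J<\mathbb E_\mu V^\star-\varepsilon$.

*Proof.* By slightly increasing $K$, we may take it rational. Choose $\eta$ with $2\eta<\Delta(K)-\varepsilon$. For the first claim, evaluating the returned policy distinguishes the two cases of Theorem 1.

For the second, use the single-state switch, with $D=\xi=1$. The analysis of blocked switches gives $J\le\eta$ for memoryless $K$-safe policies. A policy that remembers whether it has entered a corridor, climbing before and descending afterwards, reproduces the analysis of open switches. Hence $\mathbb E_\mu V^\star\ge\Delta(K)-\eta$. ∎

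The first claim applies to any method whose output action probabilities can be computed in polynomial time, whatever its multiplier architecture or dual update. The discount in Theorem 1(a) must depend on $K$. Indeed, if $K\ge1/(1-\gamma)$, optimizing over action distributions of expected one-step cost at most $d$ is $K$-safe and loses nothing.

## IV. Hysteresis multiplier method

We now construct a state-wise multiplier method that overcomes Corollary 1. Each state has a multiplier on a geometric grid. An agent that arrives with a smaller multiplier is allowed to lag one grid level behind. This lag prevents repeated switching between adjacent levels, as hysteresis does in adaptive control [17]. Clipping an inherited variable to a state-dependent interval also appears in self-enforcing contracts [18].

Rescale the costs so that $d=1$, and write $\bar r=(1-\gamma)r$. Fix an integer $L\ge2$ and set

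$$B=24L,\qquad \lambda_j=(6L)^{j-L},\quad j=1,\dots,L.$$

### A. Lagrangian critics

Define
$$(\mathcal T_jg)(x)=\max_a\Big\{\bar r(x,a)-\lambda_jc(x,a)+\gamma\sum_{x'}P(x'\mid x,a)g(x')\Big\}.$$
Let $c_{\max}$ be the largest cost. Starting from $G_j\equiv-c_{\max}/(1-\gamma)$, update all levels simultaneously by

$$G_j\leftarrow\min_{i\ge j}\{\mathcal T_iG_i+\lambda_i-\lambda_j\}.\tag{5}$$

Perform $k_0$ sweeps, where $k_0$ is the least integer with $\gamma^{k_0}\big(1+c_{\max}/(1-\gamma)\big)\le\lambda_1$. Recursion (5) is a discretization of the dual Bellman equation of [9], [10].

Let $\sigma_j(x)$ attain the maximum in $(\mathcal T_jG_j)(x)$. We write $\bar r_j,c_j,P_j$ for the reward, cost and transition kernel of $\sigma_j$. These objects remain fixed from now on.

### B. Multiplier update

We maintain cost critics $Z_1,\dots,Z_L:\mathcal X\to[0,\infty)$ with $Z_L\le6L$. They define a level and a multiplier at each state:

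$$\ell(x)=\min\{j:Z_j(x)\le6j\},\qquad\lambda(x)=\lambda_{\ell(x)}.\tag{6}$$

Suppressing the argument $x$, define the clipped critics

$$Y_j=\begin{cases}B,&j\le\ell-2,\\ \min\{Z_{\ell-1},B\},&j=\ell-1,\\ \max\{Z_\ell,\,6(\ell-1)\},&j\ge\ell.\end{cases}\tag{7}$$

They satisfy $6(\ell-1)\le Y_j\le B$ for all $j$. Starting from $Z^0=0$, the update is

$$Z_j^{k+1}=c_j+\gamma P_jY_j^k.\tag{8}$$

### C. Policy

The critics $Z$ define a policy $\pi_Z$. Let $j$ be the level used at the previous step, with $j=1$ initially. At state $x$, the policy chooses a level $i$ as follows and plays $\sigma_i(x)$.

- If $j\ge\ell(x)$, it takes $i=\ell(x)$.
- If $j<\ell(x)$, it takes $i=\ell(x)-1$ with probability $\omega(x)$, and $i=\ell(x)$ otherwise.

Here $\omega=1$ if $Z_{\ell-1}\le B$, and $\omega=(B-Z_\ell)/(Z_{\ell-1}-Z_\ell)$ otherwise. Thus

$$\omega Z_{\ell-1}+(1-\omega)Z_\ell=\min\{Z_{\ell-1},B\}.\tag{9}$$

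This is a one-bit policy with $m=\mathbf 1\{j\ge\ell(x)\}$. The next bit is $\mathbf 1\{i\ge\ell(x')\}$. If the two candidate actions differ, the action played identifies $i$. If they coincide, $i$ can be drawn inside the update kernel. When $\ell(x)=1$, we let both bits behave as $m=1$.

## V. Convergence analysis

We first record the properties of the Lagrangian critics.

**Lemma 5.** The functions $G_j$ and policies $\sigma_j$ satisfy:

(i) $G_j\le\bar r_j-\lambda_jc_j+\gamma P_jG_j$;

(ii) $G_i\le G_j\le G_i+\lambda_i$ whenever $j<i$;

(iii) $G_j\ge V^\star-\lambda_j-\lambda_1$;

(iv) $F^{\sigma_L}\le3$.

*Proof.* Let $\mathcal G$ be the operator in (5). It is monotone, and $\mathcal G(G+s)=\mathcal GG+\gamma s$ for constants $s$. Since $\lambda_j\le1$, the first sweep does not decrease $G$, so no sweep does. Hence $G_j\le(\mathcal GG)_j\le\mathcal T_jG_j$, which is (i).

For $j<L$,
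$$(\mathcal GG)_j=\min\{\mathcal T_jG_j,\ (\mathcal GG)_{j+1}+\lambda_{j+1}-\lambda_j\}.$$
This gives the upper bound in (ii). If $G_j\ge G_{j+1}$, both terms in the minimum are at least $(\mathcal GG)_{j+1}$. The lower bound follows by induction over the sweeps.

Let $H_j(x)$ be the supremum of $V^\pi(x)-\lambda_jF^\pi(x)$ over feasible history-dependent policies. Continuations of feasible policies are feasible, so $H_i\le\mathcal T_iH_i$. Since $F^\pi(x)\le1$, we also have $H_j\le H_i+\lambda_i-\lambda_j$ for $i\ge j$. Thus $H\le\mathcal GH$. Initially $H-G\le1+c_{\max}/(1-\gamma)$, so after $k_0$ sweeps $H\le G+\lambda_1$. Together with $H_j\ge V^\star-\lambda_j$, this proves (iii).

Finally, $\lambda_L=1$, so (i) and (iii) give $-2\le G_L\le V^{\sigma_L}-F^{\sigma_L}$. This implies (iv). ∎

The next lemma is the core of the analysis. By (i), cost incurred at level $j$ creates a reward surplus over $G_j$. By (ii), moving down a level is free, while moving up to level $i$ loses at most $\lambda_i$. We show that the surplus pays for all upward moves.

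**Lemma 6.** Let $Z\ge0$ satisfy $Z_L\le6L$. Suppose that, for some $\delta_1,\delta_2\ge0$,

$$-\delta_1\le c_j+\gamma P_jY_j-Z_j\le\delta_2,\qquad j=1,\dots,L.\tag{10}$$

Then $\pi_Z$ is $\big(B+\frac{\delta_2}{1-\gamma}\big)$-safe, and $V^{\pi_Z}\ge V^\star-2\lambda_1-\frac{\delta_1}{1-\gamma}$.

*Proof.* Consider the Markov chain of pairs $(x,j)$, where $j$ is the previous level. Let $\mathbb E_i$ denote expectation over the level chosen at $(x,j)$.

*Safety.* By (7), (9) and (10),
$$Y_j\ge\mathbb E_iZ_i\ge\mathbb E_i[c_i+\gamma P_iY_i]-\delta_2.$$
Iterating shows that the cost value at $(x,j)$ is at most $Y_j(x)+\delta_2/(1-\gamma)$. Since $Y_j\le B$, the safety claim follows.

*Return.* Define
$$\varphi_j(z)=\frac{\lambda_j}{2}\big(z-6(j-1)\big)_+,\qquad \psi_j(z)=\varphi_j(\min\{z,B\})+\lambda_j(z-B)_+,$$
and the potential $U_j=G_j+\varphi_j(Y_j)$. The function $\varphi_j$ is convex, vanishes at zero, and satisfies $\varphi_j(B)\le12L\lambda_j$. The function $\psi_j$ is nonnegative, nondecreasing and $\lambda_j$-Lipschitz, and it equals $\varphi_j$ on $[0,B]$.

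Lemma 5(i), Jensen's inequality and (10) give

$$\bar r_i+\gamma P_iU_i\ \ge\ G_i+\lambda_ic_i+\varphi_i(\gamma P_iY_i)\ \ge\ G_i+\psi_i(Z_i)-\delta_1.\tag{11}$$

The last step uses $\gamma P_iY_i\le B$ and $\lambda_i\le1$. We claim that, at every $(x,j)$,

$$\mathbb E_i\big[G_i+\psi_i(Z_i)\big]\ge U_j.\tag{12}$$

*Case $j\ge\ell$.* The left side is $G_\ell+\varphi_\ell(Z_\ell)$, which equals $U_\ell$. If $j>\ell$, then $Y_j\le6\ell\le6(j-1)$, so $U_j=G_j\le G_\ell\le U_\ell$.

*Case $j=\ell-1$.* If $Z_j\le B$, the two sides are equal. Otherwise $Y_j=B$, and (9) gives
$$\omega(Z_j-B)=(1-\omega)(B-Z_\ell)\ge18L(1-\omega).$$
Lemma 5(ii) gives $G_\ell\ge G_j-6L\lambda_j$. The left side of (12) minus $U_j$ is therefore at least
$$\omega\lambda_j(Z_j-B)-(1-\omega)\big(\varphi_j(B)+6L\lambda_j\big)\ge(1-\omega)\lambda_j(18L-12L-6L)=0.$$

*Case $j\le\ell-2$.* The level is drawn as in the previous case, so the left side is at least $U_{\ell-1}$. Since $Y_{\ell-1}\ge6(\ell-1)$,
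$$U_{\ell-1}\ge G_{\ell-1}+3\lambda_{\ell-1}\ge G_j+2\lambda_{\ell-1}\ge G_j+12L\lambda_j\ge U_j.$$

This proves (12). Combining it with (11) yields $U_j\le\mathbb E_i[\bar r_i+\gamma P_iU_i]+\delta_1$. Iterating from the initial level $j=1$ gives $V^{\pi_Z}\ge U_1-\delta_1/(1-\gamma)$. Finally, $U_1\ge G_1\ge V^\star-2\lambda_1$ by Lemma 5(iii). ∎

The next lemma rules out oscillation.

**Lemma 7.** Iteration (8) is well defined, and $Z^{k+1}\ge Z^k$ for all $k$.

*Proof.* We show by induction that $Z_L^k\le6(L-1)+F^{\sigma_L}$. By Lemma 5(iv), this bound is below $6L$, so (6) is defined. The bound holds for $k=0$. If it holds for $Z_L^k$, it holds for $Y_L^k$. Indeed, $Y_L^k\le6(L-1)$ at states with $\ell<L$, and $Y_L^k=\max\{Z_L^k,6(L-1)\}$ at the others. The identity $F^{\sigma_L}=c_L+\gamma P_LF^{\sigma_L}$ then gives the bound for $Z_L^{k+1}$.

Next, we show that $Z\mapsto Y$ is monotone. Let $Z\le\tilde Z$, so that $\ell\le\tilde\ell$ at each state. If $\ell=\tilde\ell$, the claim is immediate from (7). Suppose that $\ell<\tilde\ell$. For $j<\ell$, we have $\tilde Y_j=B\ge Y_j$. For $j\ge\ell$, we have $Y_j\le6\ell\le6(\tilde\ell-1)\le\tilde Y_j$.

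Thus (8) is a monotone map. Since $Z^1\ge0=Z^0$, its iterates are nondecreasing. ∎

We can now state the convergence guarantee.

**Theorem 2.** Let Assumption 1 hold and let $L\ge2$. Run (8) until the first $k$ with $\|Z^{k+1}-Z^k\|_\infty\le1-\gamma$, and return $\pi_{Z^k}$.

1. At each state, the multiplier $\lambda(x)$ never decreases and changes at most $L-1$ times.
2. Every iterate satisfies $V^{\pi_{Z^k}}(x)\ge V^\star(x)-2(6L)^{1-L}$ at every state.
3. The method stops with $k\le1+24L^2|\mathcal X|/(1-\gamma)$, and the returned one-bit policy is $(24L+1)$-safe.

*Proof.* The first claim follows from Lemma 7 and (6). Lemma 7 also shows that (10) always holds with $\delta_1=0$, so Lemma 6 gives the second claim.

For $k\ge1$, we have $c_j\le Z_j^k\le c_j+B$. Every iteration that does not stop increases one of the $L|\mathcal X|$ entries by more than $1-\gamma$, and no entry decreases. This bounds $k$. At termination, Lemma 6 applies with $\delta_2=1-\gamma$. ∎

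The rate in Theorem 2 is optimal. The idea is that a ladder uses up the policy's bit to store the direction of travel, so the policy forgets what it spent earlier.

**Theorem 3.** For every integer $K\ge1$, there is a feasible instance on which every $K$-safe one-bit policy satisfies
$$V^\pi(x)<V^\star(x)-\tfrac14\big(2^{11}K^2\big)^{-66K}$$
at some state $x$.

*Proof.* Set $d=1$, $R=2^{11}K^2$ and $S=33K$. For $1\le i\le S$, put $b_i=R^{2(i-S)-1}$ and $a_i=b_i/R$. The loss in the statement is $\varepsilon=a_1/4$.

Let $\kappa=1/(2(S+1)(n+1))$, with $n$ so large that $\kappa n^2>2^{17}K^4$. Choose $\gamma$ so close to $1$ that $2(1-\gamma)K\le\kappa$ and $1-\gamma^{2n+2}\le a_1/8$.

*Construction.* There are two absorbing states of cost zero, a goal and a sink. The goal has reward $1$, and all other rewards are zero. Stage $i$ has three parts.

1. A ladder of $n$ single-state switches, called rungs. Each step costs $\kappa$.
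2. A *station* at the top. It costs $1/4$ and leads to the goal with probability $a_i$, and otherwise back to rung $n$.
3. A *gate* at the bottom. The action *pay* costs $1/4$ and leads to the goal with probability $b_i$. The action *skip* costs $\kappa$. Unless the goal is reached, both lead to rung $n$ of stage $i-1$, or to the sink if $i=1$.

Always descending and skipping is $1$-safe, so Assumption 1 holds.

From rung $1$ of stage $i$, a history-dependent policy can climb to the station once, descend, pay at that gate, and then descend and skip through all remaining stages. Every trajectory costs at most $1$. At that starting state, therefore,

$$V^\star\ge\gamma^{2n+2}\big(a_i+(1-a_i)b_i\big)\ge b_i+\tfrac34a_i.\tag{13}$$

Suppose that a $K$-safe one-bit policy loses at most $\varepsilon$ at every state. By Lemma 1, its expected undiscounted cost from any state and bit is at most $2K$. Hence it is absorbed almost surely, takes at most $8K$ steps of cost $1/4$ in expectation, and reaches the goal with probability at most $8K/R$.

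*Step 1: the policy visits the station and rarely skips.* Start at rung $1$ of stage $i$. Let $N\le8K$ be the expected number of visits to its station, and let $s$ be the probability of skipping at its gate. In lower stages, each step of cost $1/4$ reaches the goal with probability at most $a_i/R$. The return is at most the probability of reaching the goal, so (13) gives
$$b_i+\tfrac12a_i\le a_iN+b_i(1-s)+8Ka_i/R.$$
Thus $N\ge Rs+1/4$, and in particular $s\le8K/R$. Conditional on reaching the station, the expected number of visits is at most $8K$. The station is therefore reached with probability at least $1/(32K)$.

Call a rung–bit pair of stage $i$ *bad* if, from that pair, the policy skips at gate $i$ with probability at least $1/2$. Call it *good* otherwise. The walk meets a bad pair with probability at most $2s$. Let $E$ be the event that it visits the station, then reaches the gate, and meets no bad pair. Then

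$$\Pr(E)\ge\frac1{32K}-\frac{16K}R-\frac{8K}R\ge\frac1{64K}.\tag{14}$$

*Step 2: both pairs at rung $n$ are good.* Suppose that one is bad. Every path from it to the gate passes through every rung, so by the strong Markov property every rung has a bad pair. By (14), every rung then has exactly one good pair, and the initial pair is good.

Kill the walk when it meets a bad pair, and stop it at the station or the gate. The result is a nearest-neighbor chain on the $n$ good pairs. By (14), $P_\uparrow\ge1/(64K)$. Decomposing $E$ at the last station visit gives $\Pr(E)\le NP_\downarrow$, so $P_\downarrow\ge1/(512K^2)$. By Lemma 4, the expected cost is at least
$$\frac{\kappa n^2}{2^{16}K^3}>2K,$$
a contradiction.

*Step 3: the cost accumulates.* Start at rung $n$ of stage $S$. Every stage is now entered at rung $n$, so by Step 2 each gate is skipped with probability less than $1/2$. The goal is reached with probability at most $8K/R\le1/4$. Hence the policy pays at each gate with probability at least $1/4$. Its expected cost is at least $S/16>2K$, again a contradiction. ∎

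To summarize, let $\varepsilon_0(K)$ and $\varepsilon_1(K)$ be the infimal losses against $V^\star$ that $K$-safe memoryless and one-bit policies, respectively, can guarantee at every state of every feasible instance. Lemma 2, Corollary 1, Theorem 2 with $L=\lfloor(K-1)/24\rfloor$, and Theorem 3 give

$$\varepsilon_0(K)=\min\Big\{1,\frac1{K-1}\Big\},\qquad \varepsilon_1(K)=\exp\big(-\Theta(K\log K)\big)\quad\text{as }K\to\infty.$$

## VI. Practical implementations

The method is summarized below. Each sweep takes $O(L|\mathcal X|^2|\mathcal A|)$ arithmetic operations.

**Algorithm 1: Hysteresis multiplier method**

1. Rescale the costs so that $d=1$, and choose $L\ge2$ with $2(6L)^{1-L}\le\varepsilon$.
2. Perform $k_0$ sweeps of (5) and extract $\sigma_1,\dots,\sigma_L$.
3. Starting from $Z=0$, apply (6)–(8) until the next update would change no entry by more than $1-\gamma$.
4. Return $\pi_Z$.

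At deployment, each state needs only its level, two actions and one mixing probability.

With function approximation, (8) is a regression target, in the spirit of the dual target in [3]. Lemma 6 applies to cost critics obtained in any way. It converts uniform regression residuals into bounds on safety and return, even though the level $\ell(x)$ is discontinuous in the critics.

Theorem 2 itself concerns exact updates in a known finite model. We do not prove that neural training attains small residuals, and we guarantee safety only for the returned policy. The constants have not been optimized. For example, $L=4$ gives $K=97$ and loss at most $1/6912$, against the memoryless threshold $1/96$.

## VII. Conclusion

We determined the worst-case trade-off between return and state-wise safety, exactly for memoryless policies and up to a constant in the exponent for one-bit policies. Without memory, a fixed scalar multiplier is optimal among polynomial-time methods unless $\mathrm P=\mathrm{NP}$. Better guarantees for existing multiplier networks must therefore use additional structure in the task. With one bit of hysteresis, state-wise multipliers can be trained monotonically and achieve an exponentially smaller loss in every feasible finite MDP. The corresponding rates for several cost signals and for larger constant memory remain open.
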